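# Short proofs for the online knapsack problem with incremental capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the online knapsack problem in which the capacity grows by $k$ units in each of $T$ time periods, and give short proofs of the two central results of Thielen, Tiedemann and Westphal (2016). The first is that, for unit weights and irrevocable decisions, the optimal randomized competitive ratio against an oblivious adversary is $(T+1)/2$. The second is that, for removable items of weight at most $k$, their deterministic algorithm is 3-competitive, and optimal if $k=1$. We prove both for the original algorithms and all $k$ and $T$. The first reduces to one summation and one recurrence. For the second, a comparison at a single efficiency threshold replaces a long case analysis. For weights at most $k$, the same arguments improve two upper bounds: from $3(T+1)/2$ to $T+1$ for randomized algorithms without removal, and from $3$ to $(3+\sqrt5)/2$ for deterministic algorithms with removal.

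**Keywords** Online optimization · Competitive analysis · Incremental capacity · Removable items

## 1 Introduction

This paper concerns a knapsack whose capacity in time period $t\in\{1,\dots,T\}$ is $kt$. Every period brings a batch of items, from which an online player must choose before seeing the next batch. Unused capacity carries over, while rejected items are lost. The player wants the final contents to be as valuable as possible.

Thielen et al. (2016) proposed this model for the allocation of a renewable resource and as an extension of one-way trading. Some of their theorems have brief statements but long proofs. Our aim is to give short proofs that also show where the constants come from.

**Definition 1** (*Competitiveness*) An online algorithm ALG is *$c$-competitive* if $\mathrm{OPT}(\sigma)\le c\cdot\mathbb E[\mathrm{ALG}(\sigma)]$ for every input $\sigma$, where OPT is the offline optimum. The expectation is over the random choices of the algorithm, if any. The input is fixed in advance, that is, the adversary is *oblivious*.

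### 1.1 Previous work

With a fixed capacity, the general online knapsack problem has no competitive algorithm (Marchetti-Spaccamela and Vercellis 1995). Iwama and Taketomi (2002) allowed packed items to be removed and obtained the golden ratio when values equal weights. Fotakis et al. (2026) combine that model with size bounds and recourse. For general values, Iwama and Zhang (2007) analyzed greedy removal under resource augmentation.

The closest work is Thielen et al. (2016); see also Tiedemann (2015). For unit weights, they show that the optimal randomized ratio is $(T+1)/2$. The lower bound (their Theorem 2) uses Yao's principle and an explicit solution of a dual linear program. The upper bound (their Theorem 5) evaluates a sum of products through three auxiliary inductions. Their longest proof is that of Theorem 10, the ratio 3 for removable items. It treats two periods in four subcases and then extends the analysis to longer horizons by further structural observations. We are not aware of a simpler published proof of these theorems.

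We borrow several ideas. The hard inputs, Algorithms 1 and 2, the fractional relaxation and the partition into $2t-1$ knapsacks all come from Thielen et al. (2016). So does the observation that a removal requires new items of total weight above $k$. Testing an algorithm on every prefix of a rising price sequence is familiar from one-way trading (El-Yaniv et al. 1992). Comparing solutions threshold by threshold is a classical way to analyze greedy algorithms (Edmonds 1971; Korte and Hausmann 1978), and it underlies the zero-one principle of Azar and Richter (2004).

### 1.2 Our contribution

Thielen et al. (2016) do not single out one main theorem, so we reprove both the tight randomized bound and the theorem on removable items. No result from the literature is used in the proofs.

The main new step concerns removable items. The algorithm rounds a fractional solution in every period and may later remove what it has chosen. The original proof tracks how these two losses interact. We avoid this by modifying the fractional optimum once: in each period where the algorithm accepts weight at most $k$, we replace the rejected items by an extra copy of the accepted ones. The result may be infeasible, but it can be compared with the final knapsack one threshold at a time. The constant 3 comes from the inequality $t+(t-1)\le3(t-1)$ for $t\ge2$.

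Table 1 lists the results, including two improvements obtained along the way.

**Table 1** Bounds on the competitive ratio

| Setting | Thielen et al. (2016) | This paper |
|---|---|---|
| Unit weights, no removal, randomized | exactly $(T+1)/2$ | same (Theorems 1, 2) |
| Weights $\le k$, no removal, randomized | $\le3(T+1)/2$ | $\le T+1$ (Theorem 2) |
| Weights $\le k$, removal, their algorithm | $\le3$; optimal if $k=1$ | same (Theorem 3) |
| Weights $\le k$, removal, deterministic | $\le3$ | $\le(3+\sqrt5)/2$ (Theorem 4) |

Section 2 fixes the notation. Sections 3 and 4 give the lower and upper bounds without removal, Sect. 5 treats removable items, and Sect. 6 states the remaining gaps.

## 2 Problem definition

Let $k,T\in\mathbb N^+$ be known to the player. In period $t$, a finite set $R_t$ of items is revealed. Item $i$ has a value $v_i>0$ and a weight $w_i\in\{1,\dots,k\}$. We call this the case of *limited weights*, and speak of *unit weights* if all $w_i=1$. The total value and weight of a set $X$ are $v(X)$ and $w(X)$.

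Starting from $S_0=\emptyset$, the player chooses in period $t$ the contents
$$S_t\subseteq S_{t-1}\cup R_t\qquad\text{with}\qquad w(S_t)\le kt,$$
and finally earns $\mathrm{ALG}=v(S_T)$. In the basic problem, denoted OKIC, we also require $S_{t-1}\subseteq S_t$. In OKIC *with removable items*, we do not.

In both versions, a set $O$ can be the final contents exactly if $w\big(O\cap(R_1\cup\dots\cup R_t)\big)\le kt$ for all $t$. OPT is the largest value of such a set.

## 3 A lower bound for randomized algorithms

When values rise steeply and the input may end at any time, a $c$-competitive algorithm must spend about $kt/c$ units in period $t$. It has only $kT$ units in total.

**Theorem 1** *For all $k,T\ge1$, every $c$-competitive randomized algorithm for* OKIC *with unit weights has $c\ge(T+1)/2$.*

*Proof* Fix $M>1$. The input $\sigma_t$ offers $kj$ items of value $M^j$ in each period $j\le t$, and nothing afterwards. Let $a_t$ be the expected number of items accepted in period $t$ on $\sigma_T$. Then $\sum_t a_t\le kT$.

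The inputs $\sigma_t$ and $\sigma_T$ agree through period $t$, so $a_t$ is also the expected number accepted in period $t$ on $\sigma_t$. Therefore
$$\frac{ktM^t}{c}\le\mathbb E[\mathrm{ALG}(\sigma_t)]\le a_tM^t+kTM^{t-1}.$$
Dividing by $M^t$ and summing over $t$ gives
$$\frac{kT(T+1)}{2c}\le kT+\frac{kT^2}{M}.$$
Let $M\to\infty$. □

## 4 A randomized greedy algorithm

The following is Algorithm 3 of Thielen et al. (2016) for unit weights, and their Algorithm 5 for limited weights.

> **Algorithm 1:** Randomized greedy algorithm.
>
> For $t=1,\dots,T$:
> 1. Independently of the past, make period $t$ *active* with probability $p_t=2/(T-t+2)$.
> 2. If it is active, accept a most valuable subset of $R_t$ that fits into the free capacity. Otherwise, accept nothing.

**Theorem 2** *For all $k,T\ge1$, Algorithm 1 is $(T+1)/2$-competitive for* OKIC *with unit weights, and $(T+1)$-competitive with limited weights.*

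*Proof* Define $L_t\in\{1,\dots,t\}$ so that $t-L_t$ is the last active period before $t$, counting period 0 as active. At least $kL_t$ units are free in period $t$. Since $L_t$ is independent of the random choice in period $t$,
$$\mathbb E[L_1]=1,\qquad\mathbb E[L_{t+1}]=1+(1-p_t)\,\mathbb E[L_t].$$
The solution is $\mathbb E[L_t]=t(T-t+2)/(T+1)$, because $T+1+t(T-t)=(t+1)(T-t+1)$. Hence
$$p_t\,\mathbb E[L_t]=\frac{2t}{T+1}.\tag{1}$$

Let $O_t$ be the part of a fixed optimal solution that lies in $R_t$, so $w(O_t)\le kt$. Suppose it is partitioned into $m_t\ge t$ possibly empty sets of weight at most $k$. The $L_t$ most valuable of these sets fit into the free capacity together, and they are worth at least $(L_t/m_t)\,v(O_t)$. By (1), the expected gain in period $t$ is at least
$$\frac{2t}{(T+1)\,m_t}\,v(O_t).$$

For unit weights, we can take $m_t=t$. For limited weights, we can take $m_t=2t-1$: in a partition with the fewest sets, any two sets together weigh more than $k$, so there are fewer than $2t$ sets. Summing over $t$ proves both claims. □

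## 5 Removable items

Throughout this section, weights are limited and items are removable. The *efficiency* of item $i$ is $v_i/w_i$. For $\theta\ge0$, an item is *$\theta$-efficient* if its efficiency exceeds $\theta$.

We use nonnegative vectors $y$ indexed by the items, and identify sets with their indicator vectors. Entries above 1 are allowed. Let $y[t]$ and $y[\le t]$ be the restrictions of $y$ to $R_t$ and to $R_1\cup\dots\cup R_t$. Put
$$v(y)=\sum_i v_iy_i,\qquad w(y)=\sum_i w_iy_i,\qquad w_\theta(y)=\sum_{i:\ v_i/w_i>\theta}w_iy_i.$$
Integrating item by item gives
$$v(y)=\int_0^\infty w_\theta(y)\,d\theta.\tag{2}$$

Consider an algorithm that obtains $S_t$ from $S_{t-1}$ by adding a set $A_t\subseteq R_t$ and then possibly removing items.

**Lemma 1** *Suppose that $y\ge0$ and $c\ge1$ satisfy, for all $t$ and $\theta$:*

(a) $w_\theta(y[t])\le c\,w_\theta(A_t)$;

(b) $w(y[\le t])\le c\,w_\theta(S_t)$ *if a $\theta$-efficient item is removed in period $t$.*

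*Then $v(y)\le c\cdot\mathrm{ALG}$.*

*Proof* Fix $\theta$. Let $\tau$ be the last period in which a $\theta$-efficient item is removed, or $\tau=0$ if there is none. Then
$$w_\theta(y)\le w(y[\le\tau])+\sum_{t>\tau}w_\theta(y[t])\le c\Big(w_\theta(S_\tau)+\sum_{t>\tau}w_\theta(A_t)\Big)=c\,w_\theta(S_T).$$
Now apply (2). □

### 5.1 The 3-competitive algorithm

Let $\mathrm{IFK}^t$ be the fractional relaxation for the items of the first $t$ periods: maximize $v(y)$ subject to $0\le y_i\le1$ and $w(y[\le u])\le ku$ for all $u\le t$.

We compute its greedy solution $x^t$ period by period, starting from $x^0=0$. Extend $x^{t-1}$ by giving each item of $R_t$ the entry 1. While the total weight exceeds $kt$, pick a least efficient item with a positive entry, and lower that entry until it is 0 or the total weight is $kt$. Ties may be broken arbitrarily. By construction:

$(\ast)$ If a $\theta$-efficient item is lowered in period $t$, then $w(x^t)=kt$ and all items in the support of $x^t$ are $\theta$-efficient.

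**Lemma 2** *The vector $x^t$ is feasible for $\mathrm{IFK}^t$, and $w_\theta(y)\le w_\theta(x^t)$ for every feasible $y$ and every $\theta$. In particular, $x^t$ is optimal and $v(x^T)\ge\mathrm{OPT}$.*

*Proof* Feasibility holds because old entries never increase. By $(\ast)$, the number $w_\theta(x^t)$ equals $kt$ or $w_\theta(x^{t-1})+w_\theta(R_t)$. The first bounds $w_\theta(y)$ by the capacity constraint. The second does so by induction on $t$, applied to $y[\le t-1]$. Optimality follows from (2). □

Let $N_t$ be the set of items of $R_t$ in the support of $x^t$. At most one of them has a fractional entry. If there is one, we call it the *split item* $s_t$; it is least efficient in $N_t$. In this notation, Algorithm 6 of Thielen et al. (2016) reads as follows.

> **Algorithm 2:** Rounding the fractional solution.
>
> For $t=1,\dots,T$:
> 1. If there is no split item, let $A_t=N_t$. Otherwise, let $A_t$ be the more valuable of $N_t\setminus\{s_t\}$ and $\{s_t\}$, preferring the former in a tie.
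> 2. Add $A_t$ to the knapsack.
> 3. While the weight exceeds $kt$, remove a least efficient item among those from earlier periods.

Call period $t$ *light* if $w(A_t)\le k$, and *heavy* otherwise. Nothing is removed in a light period. In a heavy period, $A_t$ is not a single item, so $x^t$ equals 1 on $A_t$. In particular, $w(A_t)\le kt$, and Step 3 restores feasibility.

**Lemma 3** *If Algorithm 2 removes a $\theta$-efficient item in period $t$, then $t\ge2$, period $t$ is heavy, and $w_\theta(S_t)>k(t-1)$.*

*Proof* The first two claims are immediate. Just before this removal, the knapsack is overfull and all its old items are $\theta$-efficient. Since $S_{t-1}$ is feasible for $\mathrm{IFK}^{t-1}$, Lemma 2 gives
$$kt<w_\theta(S_{t-1})+w(A_t)\le w_\theta(x^{t-1})+w(A_t).$$
But $x^t$ equals 1 on $A_t$ and weighs at most $kt$, so some $\theta$-efficient item was lowered in period $t$. By $(\ast)$, all items of $A_t$ are $\theta$-efficient, and hence so are all items of $S_t$. The last item removed in period $t$ weighs at most $k$, so $w_\theta(S_t)=w(S_t)>kt-k$. □

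**Theorem 3** *For all $k,T\ge1$, Algorithm 2 is 3-competitive for* OKIC *with removable items and limited weights. For $k=1$, it is optimal.*

*Proof* Since entries never increase after their period, $x^T[t]\le N_t$. Define $y$ from $x^T$ as follows: for every light period $t$, set the entries on $N_t\setminus A_t$ to 0 and add 1 to each entry on $A_t$. Step 1 ensures $v(A_t)\ge v(N_t\setminus A_t)$, so
$$v(y)\ge v(x^T)\ge\mathrm{OPT}.$$
It remains to check the conditions of Lemma 1 with $c=3$.

(a) If $t$ is light, then $y[t]\le2A_t$. If $t$ is heavy, then $y[t]\le N_t$, and $N_t\setminus A_t$ contains at most the split item. That item weighs at most $k<w(A_t)$ and is no more efficient than any item of $A_t$. In both cases, $w_\theta(y[t])\le2w_\theta(A_t)$.

(b) Suppose that a $\theta$-efficient item is removed in period $t$. Then $t\ge2$ and $t$ is heavy. So at most $t-1$ of the first $t$ periods are light, and each adds weight at most $k$ to $y$. By Lemma 3,
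$$w(y[\le t])\le kt+k(t-1)\le3k(t-1)<3\,w_\theta(S_t).$$
Thus $\mathrm{OPT}\le3\cdot\mathrm{ALG}$.

For $k=1$, every $x^t$ is integral, so $A_t=N_t$. Lemma 1 then applies with $y=x^T$ and $c=1$. Condition (a) follows from $x^T[t]\le A_t$. In (b), the integer $w_\theta(S_t)$ exceeds $t-1$, so it is at least $t\ge w(x^T[\le t])$. □

### 5.2 An algorithm with a smaller ratio

The ratio of Algorithm 2 tends to 3 as $k\to\infty$ (Thielen et al. 2016, proof of Theorem 11). Lemma 1 shows that one does better by considering the split item only in the first period. Let $\varphi=(1+\sqrt5)/2$.

> **Algorithm 3:** Greedy algorithm with a modified first period.
>
> 1. If $w(R_1)\le k$, accept $A_1=R_1$. Otherwise, sort $R_1$ by nonincreasing efficiency. Let $P$ be the longest prefix of weight at most $k$, and let $s$ be the next item. Accept $A_1=P$ if $v_s\le\varphi\,v(P)$, and $A_1=\{s\}$ if not.
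> 2. For $t=2,\dots,T$, add $A_t=R_t$. While the weight exceeds $kt$, remove a least efficient item, old or new.

**Theorem 4** *For all $k,T\ge1$, Algorithm 3 is $(3+\sqrt5)/2$-competitive for* OKIC *with removable items and limited weights.*

*Proof* Let $c=(3+\sqrt5)/2=1+\varphi=2+1/\varphi$. If a $\theta$-efficient item is removed in period $t$, then $t\ge2$ and $w_\theta(S_t)=w(S_t)>k(t-1)$. Also, $kt+k/\varphi\le ck(t-1)$ for $t\ge2$. By Lemma 1, it suffices to find $y\ge0$ with
$$v(y)\ge\mathrm{OPT},\qquad y[t]\le cA_t,\qquad w(y[\le t])\le kt+k/\varphi\quad\text{for all }t.\tag{3}$$

Start with an optimal offline solution $y$. If $w(R_1)\le k$, it satisfies (3). Otherwise, replace $y[1]$ by the same weight taken fractionally from the front of the sorted list. This loses no value, and $y[1]$ is now supported on $P\cup\{s\}$.

Next, set the entries on $R_1\setminus A_1$ to 0, and add to each entry on $A_1$ the number $\beta\ge0$ that restores the value.

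- If $A_1=P$, then $\beta\le v_s/v(P)\le\varphi$. The weight does not grow, because every item of $P$ is at least as efficient as $s$.
- If $A_1=\{s\}$, then $\beta\le v(P)/v_s<1/\varphi$. The weight grows by at most $k/\varphi$.

In both cases, (3) holds. □

## 6 Conclusion and future research

For unit weights, the randomized ratio $(T+1)/2$ comes from dividing $kT$ units of capacity among the periods in proportion to $t$. For removable items, only the last removal above each efficiency threshold matters.

Two gaps remain for limited weights. Without removal, the optimal randomized ratio lies between $(T+1)/2$ and $T+1$. With removal, the best deterministic ratio valid for all $k$ and $T$ lies between $\sqrt2$ (Thielen et al. 2016, Theorem 12) and $(3+\sqrt5)/2$.
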